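# The Exact Price of Reference Data in KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning with a KL penalty often relies on episodes generated by the reference policy. However, when the environment responds at random, the reference can cover the regularized optimum poorly, and the number of episodes needed has been unknown even in tabular problems. In this work, we determine it. For episode rewards in $[0,1]$, temperature $\beta$ and a policy class $\Pi$ that contains the optimum, the minimax loss after $n$ episodes is of order
$$\Big(\frac{\log|\Pi|}{n}\Big)^{1/\theta},\qquad\text{where}\qquad \theta-\frac1\theta+2\log\theta=\frac1\beta .$$
The horizon is arbitrary, and no coverage, completeness or Markov assumption is made. The upper and lower bounds match without logarithmic factors at every fixed temperature, and up to absolute constants for $\beta\le1$. We also find the rate for each finite horizon and each discount factor, and close the gap between the known exponents for tabular discounted MDPs. These results rest on a sharp law for the coverage of the optimum by the reference policy. Finally, greedy optimization of a fitted reward model is minimax optimal when the dynamics are known, while planning in a fitted dynamics model can fail at every temperature.

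## 1 Introduction

In KL-regularized reinforcement learning (RL), a policy earns its expected reward and pays $\beta$ per unit of KL divergence from a reference policy $\pi_{\rm ref}$. Language models are fine-tuned with this objective, often using rewards learned from the reference model's own outputs (Ouyang et al., 2022). The penalty is meant to keep the optimum $\pi^*$ where those data are informative. We ask how well it does so: how many reference episodes does it take to learn a nearly optimal policy, if nothing is assumed about coverage?

Let $\eta$ be the range of the return divided by the temperature. With deterministic transitions and a fixed horizon, the likelihood ratio of $\pi^*$ to $\pi_{\rm ref}$ is at most $e^\eta$ (Xie et al., 2024; Foster et al., 2025), so the price of reference data is a constant factor. A model that talks to a user or calls a tool faces random transitions, and there the ratio can grow exponentially with the horizon. Liu (2026b) showed that this changes the exponent of $1/\epsilon$ in the sample complexity. For tabular discounted Markov decision processes (MDPs), that paper bounds the exponent above by $1+6\eta$ and, when $\eta\le1$, below by $1+c\eta$ with $c<0.14$. It leaves the true exponent open.

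In this work, we find the exponent at every temperature, for general policy classes and history-dependent environments (Table 1). It is the root $\theta>1$ of
$$\theta-\theta^{-1}+2\log\theta=\eta. \tag{1}$$
Thus $\theta=1+\eta/4+O(\eta^2)$ for small $\eta$, and $\theta=\eta-2\log\eta+o(1)$ for large $\eta$. At $\eta=1$ the earlier bounds place the long-horizon exponent between $1.13$ and $7$, and its value is $1.28$.

We first show that an event of reference probability $u$ has probability $O(u^{1/\theta})$ under $\pi^*$, and that this is attained (Theorem 3). We then give an estimator whose loss follows the same law with $u=\log|\Pi|/n$ (Theorem 5), and a matching lower bound that holds even when the dynamics are known (Theorem 6). The analysis also gives the exact exponent for each discount factor, which settles the tabular question (Theorem 7). Lastly, optimizing a reward model with mean squared error $u$ on reference episodes costs $O(u^{1/\theta})$, with no pessimism (Theorem 8). Errors in the dynamics admit no such guarantee (Proposition 9).

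**Table 1.** Worst-case loss with reference data and no coverage assumption, for returns scaled to $[0,1]$. Every entry is both an upper and a lower bound, up to factors that depend only on $\eta$. The tabular entry also hides logarithms, and its lower bound needs $K\ge8H\log n$. Section 4 defines $\omega_T$ and $\theta_\gamma$.

| Setting | Loss | Result |
|---|---|---|
| $2^d$ policies, $n$ episodes, any horizon | $(d/n)^{1/\theta}$ | Theorem 6 |
| $2^d$ policies, $n$ episodes, at most $T$ turns | $\omega_T(d/n)$ | Theorem 6 |
| Discounted MDP with $K$ pairs, effective horizon $H$, $n$ transitions | $(KH/n)^{1/\theta_\gamma}$ | Theorem 7 |
| Greedy policy for a reward model with squared error $u$ | $u^{1/\theta}$ | Theorem 8 |

## 2 Related work

**Offline KL-regularized MDPs.** The closest work is Liu (2026b). It proves the first power law for coverage, $\mathbb P_{\rm ref}(E)\ge e^{-2.75\eta}\,\mathbb P^*(E)^{1+6\eta}$, through moment bounds, and derives the tabular bounds quoted above. Our hard instances use its chain of "go" and "quit" actions, with different probabilities and a different ending. Hao et al. (2026) obtain tabular $1/n$ rates that carry either a concentrability coefficient or a factor exponential in the squared horizon. Uehara et al. (2023) and Liu, Snyder and Wei (2026) allow function approximation under coverage conditions. Cao et al. (2026) learn from a realizable policy class under coverage conditions and deterministic transitions. With a generative model, the exponent of $1/\epsilon$ at high accuracy is $1$ at every temperature (Liu, 2026a).

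**Horizon one.** Ji et al. (2026) and Zhao et al. (2026) give sharp offline rates for bandits. Wu et al. (2025) and Zhang et al. (2026) use the bounded likelihood ratio of Gibbs policies to dispense with optimism or pessimism. Theorem 8 is a counterpart of these results in a setting where the ratio is unbounded.

**Truncated importance weights.** Clipping weights (Swaminathan and Joachims, 2015) and reverting to the behavior policy (Laroche et al., 2019) are established devices, as is deriving fast rates from a bound on the variance by the excess loss (Bartlett and Mendelson, 2006). Huang et al. (2026) prove such a bound for a clipped objective in contextual bandits. Liu, Wei and Zimmert (2026) truncate trajectory weights to learn in reverse KL from a teacher's action probabilities. Our estimator belongs to this family. It stops the policy instead of clipping the weight, so every estimate is unbiased for a policy that can be deployed.

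**Sharp martingale inequalities.** Power laws of this kind are reverse Hölder inequalities, which are classical for exponentials of BMO martingales (Kazamaki, 1994). We obtain the sharp exponent with a function that is concave along two families of curves, following the method of Burkholder (1984). Vasyunin (2003) used a related method for Muckenhoupt weights. To our knowledge, the function for the soft Bellman equations and the exponent (1) are new.

## 3 Preliminaries

**Environments.** An episode starts from a random observation $h_1$. At turn $t$ the policy chooses $a_t$ from a finite set, given the history $h_t$. The environment then appends an observation from a countable set to form $h_{t+1}$, with an arbitrary law given $(h_t,a_t)$. Some histories are terminal. An episode with $N$ turns ends at $\tau=h_{N+1}$ and receives a reward $R\in[0,1]$ with conditional mean $r(\tau)$. We consider three classes of environments.

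- $\mathcal E_T$, for $T\ge2$: episodes have at most $T$ turns.
- $\mathcal E^\gamma$, for $\gamma\in[1/2,1)$: after every action the episode ends with probability at least $1-\gamma$.
- $\mathcal E_\infty$: the union of all these classes.

**The regularized objective.** The known reference policy gives every action positive probability. Let $\mathbb P^\pi$ be the law of an episode under $\pi$, and put $\eta=1/\beta$ and $\kappa=\min\{1,\eta\}$. The objective is
$$J(\pi)=\mathbb E^\pi R-\eta^{-1}\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P_{\rm ref}).$$
The soft values, scaled by $\eta$, are defined by $v(\tau)=\eta r(\tau)$ at terminal histories and by
$$q(h_t,a_t)=\mathbb E[v(h_{t+1})\mid h_t,a_t],\qquad e^{v(h)}=\sum_a\pi_{\rm ref}(a|h)\,e^{q(h,a)} . \tag{2}$$
By backward induction or contraction, (2) has a unique bounded solution, with values in $[0,\eta]$. The optimum is $\pi^*=\pi_{\rm ref}\,e^{q-v}$, and the loss is $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$.

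We write $v_t=v(h_t)$ and $q_t=q(h_t,a_t)$. The running likelihood ratio is $L^\pi_t=\prod_{i\le t\wedge N}\pi(a_i|h_i)/\pi_{\rm ref}(a_i|h_i)$, and $L^\pi=L^\pi_N$. A star refers to $\pi^*$. The letters $c,C$ denote positive absolute constants. The following identity is standard (see Liu, 2026b).

**Lemma 1.** *For every policy, $\eta\,\mathrm{SubOpt}(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*)$. Moreover $\eta J(\pi^*)=\mathbb E v_1$.*

**Discounted MDPs.** Take an MDP with rewards in $[0,1]$, discount $\gamma$, effective horizon $H=1/(1-\gamma)$ and temperature $\beta$. Stop it with probability $1-\gamma$ after each step, and let $R$ be the last reward. This gives an environment in $\mathcal E^\gamma$. The regularized discounted value of $\pi$ equals $HJ(\pi)$ with $\eta=H/\beta$, so we use that value of $\eta$ for MDPs.

**Data.** The learner sees $n$ independent pairs $(\tau_i,R_i)$ generated by $\pi_{\rm ref}$, knows a finite class $\Pi$, and may return any policy. For a class $\mathcal E$ of environments, the minimax loss is
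$$\mathfrak R_n(\mathcal E,d)=\sup_{\pi_{\rm ref},\ |\Pi|\le2^d}\ \inf_{\hat\pi}\ \sup_{\text{environments in }\mathcal E\text{ with }\pi^*\in\Pi}\mathbb E\,\mathrm{SubOpt}(\hat\pi).$$

## 4 Coverage of the regularized optimum

**The cost of a large likelihood ratio.** All our rates come from one function,
$$w(x)=\frac1{e^x-1}+\frac1{\eta-x},\qquad 0<x<\eta .$$
To see why, consider an action that raises the soft value from $x$ to $y$. It multiplies $L^*$ by $e^{y-x}$, and by (2) its probability under $\pi^*$ is at most $(1-e^{-x})/(1-e^{-y})$. For the gain to be repeated, the environment must bring the value back to $x$, which has probability at most $(\eta-y)/(\eta-x)$. The product of the two bounds is
$$\frac{1-e^{-x}}{1-e^{-y}}\cdot\frac{\eta-y}{\eta-x}=\exp\Big(-\int_x^yw\Big). \tag{3}$$
So $w$ is the log-probability paid per unit of log-likelihood ratio. The three classes differ in the size of the cycles they force. Put $y_\gamma(x)=\gamma x+(1-\gamma)\eta$ and define
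$$\lambda_\infty=\min_x w(x),\qquad \lambda_\gamma=\min_x\frac1{y_\gamma(x)-x}\int_x^{y_\gamma(x)}w,\qquad I(s)=\min_x\int_x^{x+s}w\quad(0\le s<\eta).$$
The cost of reaching log-likelihood ratio $z$ is
$$\psi(z)=\lambda_\infty z\ \text{ for }\mathcal E_\infty,\qquad \psi(z)=\lambda_\gamma z\ \text{ for }\mathcal E^\gamma,\qquad \psi(z)=(T-1)\,I\Big(\frac z{T-1}\Big)\ \text{ for }\mathcal E_T .$$
In each case $\psi$ increases continuously from $0$ to $\infty$ on its domain. For $0<u<1$, the *modulus* of the class is
$$\omega(u)=e^{-\psi(z)}=ue^z,\qquad\text{where } z+\psi(z)=\log(1/u). \tag{4}$$
For $u\ge1$ we set $\omega(u)=1$. We write $\omega_T$ for the modulus of $\mathcal E_T$.

**Lemma 2 (the modulus).** *Let $0<u<1$.*

*(i) $\omega$ is nondecreasing, and $\omega(au)\le a\,\omega(u)$ for $a\ge1$.*

*(ii) For $\mathcal E_\infty$, $\omega(u)=u^{1/\theta}$ with $\theta$ as in (1), and $1+\eta/4\le\theta\le1+\eta$. For $\mathcal E^\gamma$, $\omega(u)=u^{1/\theta_\gamma}$ with $\theta_\gamma=1+1/\lambda_\gamma$, and $\gamma(\theta-1)\le\theta_\gamma-1\le\theta-1$. In both cases $\omega(e^{k\eta}u)\le e^{8k}\omega(u)$ for $k\ge0$.*

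*(iii) If $T\ge1+4\log^2(e/u)$, then $\omega_T(u)\ge u^{1/\theta}/e$. At fixed $T$, $\omega_T(u)/u\to e^{(T-1)\eta}$ as $u\to0$.*

**Theorem 3 (sharp coverage law).** *Let $\mathcal E$ be any of the three classes, with cost $\psi$ and modulus $\omega$.*

*(a) In every environment of $\mathcal E$, for every $z$ in the domain of $\psi$,*
$$\mathbb P^*\big(\max_t\log L_t^*\ge z+4\eta\big)\le e^{1-\psi(z)} . \tag{5}$$
*Consequently, every function $X(\tau)\in[0,1]$ with $\mathbb E_{\rm ref}X\le u$ has $\mathbb E^*X\le4\,\omega(e^{4\eta}u)$.*

*(b) For every $u\in(0,1)$, some environment of $\mathcal E$ and some reference policy have an event $E$ with $\mathbb P_{\rm ref}(E)\le u$ and $\mathbb P^*(E)\ge e^{-4}\omega(u)$.*

In particular, $\mathbb P^*(E)\le C\,\mathbb P_{\rm ref}(E)^{1/\theta}$ for every event, horizon and temperature, and no larger power is valid.

**Proof idea.** The calculation (3) treats one repeated cycle, while (5) must hold for arbitrary branching. We build a function $\Phi$ for which $(L^*_{t-1})^\lambda\Phi(v_t)$ is a supermartingale under $\pi^*$. By (2), transitions preserve the mean of $v$ and reference actions preserve the mean of $e^v$. So it suffices that $\Phi(v)$ be concave in $v$ and that $e^{(1+\lambda)v}\Phi(v)$ be concave in $e^v$. We join two pieces, each linear in one of these senses, and both conditions hold at $\lambda=\lambda_\infty$. For larger $\lambda$ the first condition fails by a factor $\exp\int(\lambda-w)_+$ per turn, which yields the finite-horizon law. Since $\Phi$ vanishes at $0$ and $\eta$, we finish by showing that the likelihood ratio is unlikely to grow from histories with such values. Appendix B has the details.

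## 5 Upper bounds

**Stopped policies.** Fix a window $[m,M]$ with $0\le m\le1\le M$. The *stopped version* $\bar\pi$ of $\pi$ follows $\pi$ until the first turn $t$ at which
$$L^\pi_{t-1}\,\frac{\pi(a|h_t)}{\pi_{\rm ref}(a|h_t)}\notin[m,M]\quad\text{for some action }a .$$
From that turn on it follows $\pi_{\rm ref}$. Then $L^{\bar\pi}\in[m,M]$, and running $\bar\pi$ needs no knowledge of the environment. The *stopped estimator* returns the policy $\bar\pi$, over $\pi\in\Pi$, that maximizes
$$\sum_{i=1}^nF\big(L^{\bar\pi}(\tau_i),R_i\big),\qquad F(l,R)=l\,\big(\eta R+1+\log(M/l)\big),\quad F(0,R)=0 .$$
Each term has mean $\eta J(\bar\pi)+1+\log M$. The part $l(1+\log M)$ of $F$ is a control variate, which keeps a factor $\log^2M$ out of the variance.

**Lemma 4 (oracle inequality).** *Let $b=\eta+\min\{1,\log(M/m)\}$. With probability at least $1-\delta$, the stopped estimator satisfies*
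$$\mathrm{SubOpt}(\hat\pi)\le3\min_{\pi\in\Pi}\mathrm{SubOpt}(\bar\pi)+\frac{32Mb^2}{\eta}\cdot\frac{\log(|\Pi|/\delta)}n .$$
*The bound with $\delta=1$ holds in expectation.*

If $\pi^*\in\Pi$ and $L^*\le M$ almost surely, the window $[0,M]$ never stops $\pi^*$, and the lemma gives a $1/n$ rate. Without that assumption, Theorem 3 controls the cost of stopping. Put
$$\Lambda(u)=\min\{1/\kappa,\ \log(e/u)\}^2 .$$
This factor equals $1$ for $\eta\ge1$ and is at most $\eta^{-2}$ otherwise.

**Theorem 5 (learning without coverage).** *Let $\mathcal E$ be any of the three classes and let $\log(|\Pi|/\delta)/n\le u\le1$. There is a window, depending only on $(\mathcal E,\eta,u)$, with the following property. In every environment of $\mathcal E$, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le C(1+\eta)\,\mathrm{SubOpt}(\pi)+C\kappa\,\Lambda(u)\,\omega(e^{7\eta}u)$$
*for every $\pi\in\Pi$ with $|\log(\pi/\pi_{\rm ref})|\le\eta$ at all histories and actions. The bound with $\delta=1$ holds in expectation.*

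The optimum satisfies $|\log(\pi^*/\pi_{\rm ref})|\le\eta$, so the first term vanishes when $\pi^*\in\Pi$. The window for $\mathcal E_\infty$ works for all horizons at once.

**Proof ideas.** The score $F$ is Lipschitz in $\sqrt l$. The variance of a difference of scores is therefore bounded by a squared Hellinger distance, and by Lemma 1 that distance is bounded by the losses of the two policies. This gives Lemma 4. Stopping $\pi^*$ near level $M=e^z$ costs about $\kappa e^{-\psi(z)}$ by (5), while estimation costs about $\kappa ue^z$. Equation (4) balances the two. The proofs are in Appendix C.

## 6 The price of reference data

**Theorem 6 (minimax rate).** *Let $\mathcal E$ be any of the three classes. For all $\eta>0$ and all integers $1\le d<n$,*
$$c\,\kappa\,\omega(d/n)\ \le\ \mathfrak R_n(\mathcal E,d)\ \le\ C\kappa\,\Lambda(d/n)\,\omega(e^{7\eta}d/n).$$
*The lower bound holds on a family with two actions, known transitions and $2^d$ deterministic reward functions. In particular, for $\beta\le1$,*
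$$c\,(d/n)^{1/\theta}\ \le\ \mathfrak R_n(\mathcal E_\infty,d)\ \le\ C\,(d/n)^{1/\theta}.$$

By Lemma 2(i), the ratio of the two sides is bounded by a function of $\eta$ alone, uniformly in $n$, $d$, $T$ and $\gamma$. Lemma 2(iii) shows that a horizon of order $\log^2(n/d)$ is already as hard as an unbounded one. At a fixed horizon the $1/n$ rate eventually returns, with a constant that grows as $e^{T\eta}$. On $\mathcal E_\infty$ the rate is slower than $n^{-1/2}$ exactly when $\eta>\frac32+2\log2\approx2.89$.

**Construction and proof idea.** A chain repeats the cheapest cycle (3) until its end has reference probability at most $d/n$. There the environment shows one of $d$ questions, each with one rewarded answer out of two. A constant fraction of the questions never appears in the data. The learner may respond by leaving the chain early. However, the value of the chain is convex in the value at its end, and its slope at the cycle's value is of order $\omega(d/n)$. Convexity therefore bounds the loss of every such response from below.

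We next turn to the tabular model of Liu (2026b), whose data model (D2) is a stream. Independent reference episodes of the stopped MDP are concatenated and cut after $n$ transitions, with all rewards, next states and resets recorded.

**Theorem 7 (tabular discounted MDPs).** *Let $\gamma\in[1/2,1)$, $\beta>0$, $\eta=H/\beta$ and $n\ge2KH$. Measure loss in regularized discounted value, and put*
$$\rho_n=\min\Big\{H,\frac{H^2}\beta\Big\}\Big(\frac{KH}n\Big)^{1/\theta_\gamma}.$$
*(a) Some estimator has expected loss at most $C\rho_n\log^3(3n(1+\eta))$ on every MDP with $K$ state-action pairs.*

*(b) If $K\ge8H\log n$, there is a family of MDPs with $K$ pairs and a common reference policy on which every estimator has worst-case expected loss at least $c\rho_n$.*

For $\beta\ge H$, and with enough pairs for (b), the sample complexity is thus
$$\widetilde\Theta\Big(\frac{KH^3}{\beta\epsilon}\Big(\frac{H^2}{\beta\epsilon}\Big)^{\theta_\gamma-1}\Big).$$
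The estimator in (a) searches over a grid of policies. The exponent $\theta_\gamma$ is also attained in polynomial time, with extra factors in $H$ and $\eta$, by the pessimistic soft value iteration of Liu (2026b) (Remark 14). Appendix D proves both theorems.

## 7 Pessimism and reference data

The usual fine-tuning pipeline fits a reward model on reference episodes and then optimizes it in the real environment. The true reward can suffer when the model is optimized too hard (Gao et al., 2023). The next theorem gives the worst-case size of this effect on the regularized objective.

**Theorem 8 (greedy optimization of a reward model).** *Fix an environment in one of the three classes. Let $\hat r(\tau)\in[0,1]$ satisfy $\mathbb E_{\rm ref}[(r(\tau)-\hat r(\tau)-\chi(h_1))^2]\le u$ for some function $\chi$ with values in $[-1,1]$. The regularized optimum $\hat\pi$ for $\hat r$ and the true transitions satisfies*
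$$\mathrm{SubOpt}(\hat\pi)\le32\,\kappa\,\omega(e^{5\eta}u).$$
*For every $u\in(0,1)$, some such instance has $\mathrm{SubOpt}(\hat\pi)\ge c\,\kappa\,\omega(u)$.*

The shift $\chi$ accommodates preference data, which identify the reward only up to a function of the prompt. Least squares over a class of $2^d$ rewards containing $r$, followed by greedy optimization, has expected loss at most $C\kappa(d/n)^{1/\theta}$. By Theorem 6 this is minimax optimal on $\mathcal E_\infty$ with known dynamics, up to absolute constants, at every temperature.

No pessimism is needed because $\hat\pi$ is a regularized optimum in the real environment and so obeys Theorem 3. A policy that is optimal for the wrong dynamics has no such protection.

**Proposition 9 (planning in a fitted model can fail).** *For all $\eta>0$, $n\ge1$ and $B>0$, there are two finite-horizon environments with the same reward function and the following property. Every estimator that returns one of their two optimal policies has expected loss at least $B$ in one of them.*

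This covers maximum likelihood over the two models followed by exact planning, with any tie-breaking rule. It also shows that Theorem 5 requires an output outside $\Pi$. Appendix E proves both results.

## 8 Discussion

### 8.1 Limitations

The stopped estimator maximizes over $\Pi$, and we do not claim that it is computationally efficient. Its output depends on the history through the running likelihood ratio. Our constants are large and were not optimized. For $\mathcal E_T$ the bounds differ by a factor of up to $C\Lambda e^{7\eta}$. With unknown dynamics we do not know whether $\Lambda$ can be removed as $\eta\to0$.

The rates describe the worst case, and Lemma 4 gives better ones on instances with lighter tails. Proposition 9 concerns general model classes. It does not decide whether the tabular plug-in estimator needs pessimism at large temperatures, another question raised by Liu (2026b).

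### 8.2 Conclusion

A KL penalty makes reference data sufficient for learning in every environment we consider, given only a policy class that contains the optimum. The horizon drops out of the worst-case rate, and the temperature sets its exponent through (1). The same exponent governs coverage, policy learning and the transfer of reward-model error. A natural next step is an efficient method that attains it for parametric policies.

## A The path-KL identity and its consequences

A subscript $h$ denotes an episode started at the nonterminal history $h$. We use the standard inequality
$$\sum_\tau\Big(\sqrt{\mathbb P(\tau)}-\sqrt{\mathbb P'(\tau)}\Big)^2\le\mathrm{KL}(\mathbb P\|\mathbb P'). \tag{6}$$
It implies $\mathbb P(A)\le2\mathbb P'(A)+2\,\mathrm{KL}(\mathbb P\|\mathbb P')$ for every event $A$.

*Proof of Lemma 1.* Along any episode,
$$\log L^*=\sum_{t\le N}(q_t-v_t)=\eta r(\tau)-v_1+\sum_{t\le N}(q_t-v_{t+1}).$$
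Under every policy the terms of the last sum are bounded martingale differences, and $\mathbb EN<\infty$, so that sum has mean zero. The same holds from any $h$, and therefore
$$\mathrm{KL}(\mathbb P^\pi_h\|\mathbb P^*_h)=v(h)-\eta\,\mathbb E^\pi_hR+\mathrm{KL}(\mathbb P^\pi_h\|\mathbb P_{{\rm ref},h}). \tag{7}$$
Averaged over $h_1$, the right side is $\mathbb Ev_1-\eta J(\pi)$. It vanishes for $\pi=\pi^*$, which gives both claims. ∎

**Lemma 10.** *Let $h$ be nonterminal and $v=v(h)$.*

*(i) $\mathrm{KL}(\mathbb P_{{\rm ref},h}\|\mathbb P^*_h)\le\eta\kappa$. In particular $\mathrm{SubOpt}(\pi_{\rm ref})\le\kappa$.*

*(ii) $\mathrm{KL}(\mathbb P^*_h\|\mathbb P_{{\rm ref},h})\le(\eta-v)(1-e^{-v})$.*

*(iii) Let $Z_t$ be the running likelihood ratio, from $h$, of a policy $\pi$ to $\pi'\in\{\pi_{\rm ref},\pi^*\}$. Then*
$$\mathbb P^\pi_h\big(\max_t|\log Z_t|\ge\eta\big)\le\frac e{\eta\kappa}\,\mathrm{KL}(\mathbb P^\pi_h\|\mathbb P^{\pi'}_h).$$

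*Proof.* (i) By (7) the divergence equals $v-\eta\,\mathbb E_{{\rm ref},h}r$, which is at most $\eta$. By (2) and Jensen's inequality, $e^{v_t}$ is a bounded submartingale under $\pi_{\rm ref}$. Hoeffding's lemma then gives $v\le\log\mathbb E_{{\rm ref},h}e^{\eta r}\le\eta\,\mathbb E_{{\rm ref},h}r+\eta^2/8$.

(ii) Under $\pi^*$ we have $\mathbb E^*[e^{-q_t}|h_t]=e^{-v_t}$, so $e^{-v_t}$ is a bounded submartingale. Convexity gives $e^{-v}\le\mathbb E_h^*e^{-\eta r}\le1-(1-e^{-\eta})\mathbb E^*_hr$. By (7), the divergence is
$$\eta\,\mathbb E_h^*r-v\ \le\ (1-e^{-v})\Big(\frac\eta{1-e^{-\eta}}-\frac v{1-e^{-v}}\Big)\ \le\ (1-e^{-v})(\eta-v).$$
The last step holds because $x/(1-e^{-x})-x=x/(e^x-1)$ is decreasing. For $v=0$ the divergence is zero.

(iii) Let $\sigma$ be the first $t$ with $|\log Z_t|\ge\eta$, or the last turn if there is none. Put $\varphi(x)=x-1+e^{-x}\ge0$. We have $\mathbb E^\pi_h[1/Z_\sigma]\le1$, and $\mathbb E^\pi_h\log Z_\sigma$ is at most the divergence by data processing. So $\mathbb E_h^\pi\varphi(\log Z_\sigma)$ is at most the divergence. For $|x|\ge\eta$ we have $\varphi(x)\ge\varphi(\eta)\ge\eta\kappa/e$, since $\varphi(x)/x^2$ decreases, $\varphi(x)/x$ increases and $\varphi(1)=1/e$. Markov's inequality finishes the proof. ∎

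## B Proofs for Section 4

### B.1 The modulus

The function $w$ is strictly convex and tends to infinity at both ends of $(0,\eta)$. Also $w\ge1/\eta$ and $w(\eta/2)\le4/\eta$. Since $w'(x)=(\eta-x)^{-2}-(2\sinh(x/2))^{-2}$, its minimizer $x_0$ satisfies $\eta-x_0=2\sinh(x_0/2)$. In particular $x_0\le\eta/2$.

The minimum defining $I(s)$ is attained on the sublevel interval of $w$ of length $s$, whose left end is at most $x_0$. The average defining $\lambda_\gamma$ diverges as $x\to0$ and increases for $x\ge x_0$. So its minimum is also attained at some $x\le x_0$.

*Proof of Lemma 2.* (i) As $u$ grows, the solution $z$ of (4) decreases. Hence $\omega(u)$ increases and $\omega(u)/u=e^z$ decreases. Both properties persist weakly for $u\ge1$.

(ii) If $\psi(z)=\lambda z$, then (4) gives $\omega(u)=u^{\lambda/(1+\lambda)}$. With $\theta=e^{x_0/2}$, the equation for $x_0$ is (1), and
$$\lambda_\infty=\frac1{\theta^2-1}+\frac\theta{\theta^2-1}=\frac1{\theta-1}.$$
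The bounds on $\theta$ restate $1\le\lambda_\infty\eta\le4$. On $[x_0,y_\gamma(x_0)]$,
$$w\le\frac1{e^{x_0}-1}+\frac1{\gamma(\eta-x_0)}\le\frac{\lambda_\infty}\gamma ,$$
so $\lambda_\infty\le\lambda_\gamma\le\lambda_\infty/\gamma$. In both classes $\lambda\eta\le8$, which gives the last claim.

(iii) Let $\iota=\log(e/u)$ and $s=z/(T-1)$. Then $s/\eta\le I(s)\le\iota/(T-1)\le1/(4\iota)$, so $s\le(\eta-x_0)/(2\iota)$. As in (ii), $w\le\lambda_\infty/(1-1/(2\iota))\le(1+1/\iota)\lambda_\infty$ on $[x_0,x_0+s]$. Therefore
$$\psi(z)=\frac{I(s)}{s+I(s)}\log\frac1u\le\frac{1+1/\iota}\theta\log\frac1u\le\frac1\theta\log\frac1u+1 .$$
At fixed $T$, $z\to(T-1)\eta$ as $u\to0$. ∎

### B.2 The special function

Fix $\lambda\ge\lambda_\infty$. Let $[x_1,x_2]=\{w\le\lambda\}$ and $G=\int_{x_1}^{x_2}(\lambda-w)$, and put
$$f(x)=e^{-\lambda x}(1-e^{-x}),\qquad g(x)=\frac{f(x)}{\eta-x},\qquad\ell(x)=g(x_1)(\eta-x).$$
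Direct differentiation gives $(\log g)'=w-\lambda$. Thus $g$ increases on $[0,x_1]$, decreases by the factor $e^{-G}$ on $[x_1,x_2]$, and then increases to infinity. Let $x_3\ge x_2$ be the point with $g(x_3)=g(x_1)$. When $\lambda=\lambda_\infty$, the three points coincide and $G=0$. Define
$$\Phi=\min\{f,\ell\}=\begin{cases}f&\text{on }[0,x_3],\\ \ell&\text{on }[x_3,\eta],\end{cases}\qquad\qquad\bar\Phi=\begin{cases}f&\text{on }[0,x_1],\\ \ell&\text{on }[x_1,\eta].\end{cases}$$

**Lemma 11.**

*(a) $\bar\Phi$ is concave, and $0\le\Phi\le\bar\Phi\le e^G\Phi$.*

*(b) The function $\xi\mapsto\xi^{1+\lambda}\Phi(\log\xi)$ is concave on $[1,e^\eta]$.*

*(c) If $\lambda=\lambda_\gamma$, then $\gamma\bar\Phi(x)\le\Phi(\gamma x+(1-\gamma)x')$ for all $x,x'\in[0,\eta]$.*

*(d) $e^{-2\lambda\eta}(\eta-x)(1-e^{-x})/\eta\le\Phi(x)\le\kappa$.*

*Proof.* (a) Since $g'(x_1)=0$, the line $\ell$ is tangent to $f$ at $x_1$, and
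$$f''(x_1)=(\eta-x_1)\,g(x_1)\,w'(x_1)\le0 .$$
The function $f''(x)=e^{-(1+\lambda)x}(\lambda^2e^x-(1+\lambda)^2)$ changes sign only once, from negative to positive. So $f$ is concave on $[0,x_1]$, and $\bar\Phi$ is concave. The functions $\Phi$ and $\bar\Phi$ differ only on $(x_1,x_3)$, where $\bar\Phi/\Phi=g(x_1)/g\in[1,e^G]$.

(b) We have $\xi^{1+\lambda}f(\log\xi)=\xi-1$. Put $D(\xi)=\xi^{1+\lambda}\ell(\log\xi)-(\xi-1)$. The function in question is $\xi-1+\min\{0,D(\xi)\}$. Here $D\ge0$ on $[1,e^{x_3}]$ and $D<0$ beyond, so it suffices that $D$ be concave beyond $e^{x_3}$. Now
$$D''(\xi)=g(x_1)\,\xi^{\lambda-1}\big[\lambda(1+\lambda)(\eta-\log\xi)-(1+2\lambda)\big],$$
and the bracket is decreasing. Suppose $D''(\xi)>0$ at some $\xi>e^{x_3}$. Then $D$ is convex on $[1,\xi]$. Tangency gives $D(e^{x_1})=D'(e^{x_1})=0$, so $D(\xi)\ge0$, a contradiction.

(c) We may assume $0<x<\eta$, since $\bar\Phi$ vanishes at the endpoints. Put $q=\gamma x+(1-\gamma)x'$. By (a), $\gamma\bar\Phi(x)\le\bar\Phi(q)$. This proves the claim unless $q\in(x_1,x_3)$.

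In that case let $y=y_\gamma(x)\ge q$. The function $f$ is unimodal and $f'(x_1)=-g(x_1)<0$, so $\Phi$ decreases on $[x_1,\eta]$. Thus it suffices to show $\gamma\bar\Phi(x)\le\Phi(y)$. Because $\eta-y=\gamma(\eta-x)$, this inequality reads
$$g(\min\{x,x_1\})\le\min\{g(y),g(x_1)\}.$$
The definition of $\lambda_\gamma$ says that $g(y_\gamma(\cdot))\ge g(\cdot)$ everywhere. This settles the case $x\le x_1$. Applied at $x_1$, it also forces $y_\gamma(x_1)\ge x_3$. So for $x>x_1$ we have $y\ge x_3$, and $g(y)\ge g(x_1)$.

(d) We have $\Phi\le f\le1-e^{-\eta}\le\kappa$, and $f(x)\ge e^{-\lambda\eta}(1-e^{-x})$. It remains to bound $\ell$ from below. From $w(x_1)=\lambda$ we get $1-e^{-x_1}\ge1/(1+\lambda)$. Also $(1+\lambda)(1-e^{-x})\le1+\lambda\eta\le e^{\lambda\eta}$. Hence
$$g(x_1)\ge\frac{e^{-\lambda\eta}}{\eta(1+\lambda)}\ge\frac{e^{-2\lambda\eta}(1-e^{-x})}\eta .\qquad∎$$

### B.3 Proof of Theorem 3(a)

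The case $z=0$ is trivial, so let $z>0$. Choose $\lambda$ and a number $B$ as follows.

- For $\mathcal E_\infty$, take $\lambda=\lambda_\infty$ and $B=1$.
- For $\mathcal E^\gamma$, take $\lambda=\lambda_\gamma$ and $B=1$.
- For $\mathcal E_T$, take the $\lambda$ with $x_2-x_1=z/(T-1)$, and $B=e^{(T-1)G}$.

In each case $Be^{-\lambda z}=e^{-\psi(z)}$.

*The supermartingale.* Let $W_t=(L^*_{t-1})^\lambda\Phi(v_t)$ for $t\le N$, and $W_t=0$ afterwards. By (2), Lemma 11(b) and Jensen's inequality,
$$\mathbb E^*\big[e^{\lambda(q_t-v_t)}\Phi(q_t)\,\big|\,h_t\big]=e^{-(1+\lambda)v_t}\,\mathbb E_{\rm ref}\big[e^{(1+\lambda)q_t}\Phi(q_t)\,\big|\,h_t\big]\le\Phi(v_t).$$
By Lemma 11(a),
$$\mathbb E\big[\Phi(v_{t+1})\mathbf 1\{t<N\}\,\big|\,h_t,a_t\big]\le\bar\Phi(q_t)\le e^G\Phi(q_t).$$
In $\mathcal E^\gamma$ the factor $e^G$ can be dropped. There the law of $h_{t+1}$ has the form $\gamma\mu+(1-\gamma)\mu'$, with $\mu'$ supported on terminal histories. Let $x$ and $x'$ be the means of $v$ under $\mu$ and $\mu'$. The expectation is then at most $\gamma\bar\Phi(x)\le\Phi(q_t)$, by Lemma 11(c).

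So $W_t$ is a nonnegative supermartingale under $\pi^*$ in the first two cases, and $e^{-(t-1)G}W_t$ is one in the third. Since $W_1\le\kappa$, every stopping time $\sigma$ satisfies
$$\mathbb E^*[W_\sigma;\ \sigma\le N]\le B\kappa . \tag{8}$$

*The tail.* Let $\sigma$ be the first turn $t\le N$ with $\log L^*_{t-1}\ge z+2\eta$. Each turn adds at most $\eta$ to $\log L^*$. Hence, on the event in (5), $\sigma$ exists, $\log L^*_{\sigma-1}\le z+3\eta$, and $\log L^*$ later rises by at least $\eta$. By Lemma 10(ii), (iii) and Lemma 11(d), the probability of that rise given $h_\sigma$ is at most
$$\frac e{\eta\kappa}(\eta-v_\sigma)(1-e^{-v_\sigma})\le\frac{e^{1+2\lambda\eta}}\kappa\,\Phi(v_\sigma)\le\frac{e^{1-\lambda z}}\kappa\,W_\sigma .$$
Taking expectations and using (8) proves (5).

*Bounded functions.* The claim is trivial if $e^{4\eta}u\ge1$. Otherwise let $z$ solve (4) at $e^{4\eta}u$. Splitting on whether $L^*<e^{z+4\eta}$ gives
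$$\mathbb E^*X\le e^{z+4\eta}u+e^{1-\psi(z)}=(1+e)\,\omega(e^{4\eta}u).\qquad∎$$

### B.4 The chain and the proof of Theorem 3(b)

Fix $0<x<y<\eta$ and integers $k,d\ge1$, and put
$$\alpha=\frac{e^x-1}{e^y-1},\qquad\gamma'=\frac{\eta-y}{\eta-x}.$$
Each of the first $k$ turns offers two actions. The action *quit* ends the episode with reward $0$. The action *go* has reference probability $\alpha$. After it the episode continues with probability $\gamma'$, and otherwise ends with reward $1$. If the episode survives $k$ turns, the environment shows a uniform question $j\in\{1,\dots,d\}$. The last turn has two actions and a uniform reference. The action $a^\circ_j$ pays $1$ and the other pays $0$.

Every question has soft value
$$v^\circ=\log\frac{1+e^\eta}2=\frac\eta2+\Delta,\qquad\Delta=\log\cosh(\eta/2).$$
We have $\Delta\ge\eta\kappa/10$. For $\eta\le1$ this follows from $\log\cosh t\ge t^2/2-t^4/12$, and for $\eta\ge1$ it then follows from convexity.

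If the next nonterminal history has mean value $\zeta$, a chain turn has value
$$\Psi(\zeta)=\log\big(1-\alpha+\alpha e^{\gamma'\zeta+(1-\gamma')\eta}\big).$$
The optimum moves on from that turn with probability $\Psi'(\zeta)$. The map $\Psi$ is convex and increasing, and $\Psi(x)=x$ because $\gamma'x+(1-\gamma')\eta=y$. Let $s=y-x$, and let $\bar w$ be the average of $w$ over $[x,y]$. By (3), $\Psi'(x)=\gamma'\alpha e^s=e^{-s\bar w}$. Writing $\Psi^k$ for the $k$-fold iterate, we define
$$p_*=(\Psi^k)'(x)=e^{-ks\bar w},\qquad p_{\rm ref}=(\gamma'\alpha)^k=e^{-ks(1+\bar w)} .$$
The reference policy reaches the questions with probability $p_{\rm ref}$.

**Lemma 12 (calibration).** *For each class $\mathcal E$ and each $u\in(0,1)$, there are $k,x,y$ such that the chain lies in $\mathcal E$ and*
$$x\le\eta/2,\qquad p_{\rm ref}\le u,\qquad p_*\ge e^{-4}\omega(u).$$
*For $\mathcal E^\gamma$, one can take $\gamma'=\gamma$ and $k\le1+H\log(1/u)$.*

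*Proof.* For $\mathcal E_T$, let $z$ solve (4), take $k=T-1$, and let $[x,y]$ attain $I(z/k)$. Then $p_{\rm ref}=u$ and $p_*=\omega_T(u)$. For $\mathcal E_\infty$, use this chain with $T$ as in Lemma 2(iii).

For $\mathcal E^\gamma$, let $x$ attain $\lambda_\gamma$ and put $y=y_\gamma(x)$, so that $\gamma'=\gamma$ and $\bar w=\lambda_\gamma$. Take the least $k$ with $p_{\rm ref}\le u$. Then $p_*\ge e^{-s\lambda_\gamma}u^{1/\theta_\gamma}$, and $s\lambda_\gamma\le4(1-\gamma)/\gamma\le4$. The bound on $k$ follows from $p_{\rm ref}\le\gamma^k$. In all cases $x\le x_0\le\eta/2$. ∎

To prove Theorem 3(b), let $E$ be the event of reaching the questions. Since $v^\circ\ge x$, every chain turn has value at least $x$. By convexity the optimum moves on with probability at least $\Psi'(x)$ at each turn. Hence $\mathbb P^*(E)\ge p_*$. ∎

## C Proofs for Section 5

Write $\mathcal L(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*)=\eta\,\mathrm{SubOpt}(\pi)$.

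*Proof of Lemma 4.* For $l\in[m,M]$ we have $\sqrt l\log(M/l)\le\sqrt M\min\{1,\log(M/m)\}$. Hence
$$0\le\frac{\partial F}{\partial\sqrt l}=2\sqrt l\,\big(\eta R+\log(M/l)\big)\le2\sqrt M\,b .$$
Let $\pi_0\in\Pi$ minimize $\mathcal L(\bar\pi)$, with minimum $\mathcal L_0$, and put $Y_\pi=F(L^{\bar\pi},R)-F(L^{\bar\pi_0},R)$. Then $\mathbb E_{\rm ref}Y_\pi=\mathcal L_0-\mathcal L(\bar\pi)$, and
$$|Y_\pi|\le2Mb\big(1-\sqrt{m/M}\big)\le2Mb^2 .$$
By the triangle inequality through $\sqrt{L^*}$ and by (6),
$$\mathbb E_{\rm ref}Y_\pi^2\le4Mb^2\,\mathbb E_{\rm ref}\Big(\sqrt{L^{\bar\pi}}-\sqrt{L^{\bar\pi_0}}\Big)^2\le8Mb^2\big(\mathcal L(\bar\pi)+\mathcal L_0\big).$$
Take $\nu=1/(16Mb^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\log\mathbb E_{\rm ref}e^{\nu Y_\pi}\le-\frac\nu2\big(\mathcal L(\bar\pi)-3\mathcal L_0\big).$$
The selected policy has $\sum_iY_{\pi,i}\ge0$. Therefore
$$\mathbb E\exp\Big(\frac{n\nu}2\big(\mathcal L(\hat\pi)-3\mathcal L_0\big)\Big)\le\sum_{\pi\in\Pi}\mathbb E\exp\Big(\nu\sum_iY_{\pi,i}+\frac{n\nu}2\big(\mathcal L(\bar\pi)-3\mathcal L_0\big)\Big)\le|\Pi| .$$
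Markov's inequality gives the first claim and Jensen's inequality gives the second. ∎

**Lemma 13 (lower tail).** *If $\eta\le1$, then $\mathbb P^*(\min_t\log L^*_t\le-\eta a)\le2e^{-a}$ for every $a\ge0$.*

*Proof.* The function $\phi(x)=2-(1-x/\eta)^2$ is concave and increasing on $[0,\eta]$, with values in $[1,2]$. Put $p=1-1/\eta\le0$. The second derivative of $\xi^p\phi(\log\xi)$ is
$$\xi^{p-2}\big[\phi''+(2p-1)\phi'+p(p-1)\phi\big]\le\xi^{p-2}\big[-2/\eta^2+2/\eta^2\big]=0 .$$
The two Jensen steps of Appendix B.3 show that $(L^*_{t-1})^{-1/\eta}\phi(v_t)$, stopped at $t=N+1$, is a supermartingale under $\pi^*$. It starts at most at $2$, so Ville's inequality gives the claim. ∎

*Proof of Theorem 5.* If $e^{7\eta}u\ge1$, take $m=M=1$. The estimator returns $\pi_{\rm ref}$, whose loss is at most $\kappa$. Otherwise let $z$ solve (4) at $e^{7\eta}u$, and write $\omega_0=e^{-\psi(z)}=e^{z+7\eta}u$. Take
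$$M=e^{z+6\eta},\qquad m=0\ \text{ if }\eta\ge1,\qquad m=e^{-2\eta-\eta\psi(z)}\ \text{ if }\eta<1 .$$

*The cost of stopping.* Let $\pi$ satisfy $|\log(\pi/\pi_{\rm ref})|\le\eta$, and let $S$ be the event that it is stopped. The chain rule and Lemma 10(i) give
$$\mathcal L(\bar\pi)\le\mathcal L(\pi)+\eta\kappa\,\mathbb P^\pi(S).$$
At the stopping turn, $L^\pi_{t-1}$ lies outside $[me^\eta,Me^{-\eta}]$. So $S\subseteq A\cup A'$, where
$$A=\big\{L^*_t\notin[me^{2\eta},Me^{-2\eta}]\text{ for some }t\big\},\qquad A'=\big\{\max_t|\log(L^\pi_t/L^*_t)|\ge\eta\big\}.$$
By (5) and Lemma 13, $\mathbb P^*(A)\le5\omega_0$. Hence $\mathbb P^\pi(A)\le10\omega_0+2\mathcal L(\pi)$ by (6). By Lemma 10(iii), $\mathbb P^\pi(A')\le e\mathcal L(\pi)/(\eta\kappa)$. Together,
$$\mathrm{SubOpt}(\bar\pi)\le(4+2\eta)\,\mathrm{SubOpt}(\pi)+10\kappa\,\omega_0 .$$

*The cost of estimation.* The last term of Lemma 4 is at most $32b^2\omega_0/(\eta e^\eta)$. For $\eta\ge1$ we have $b=1+\eta$, and this term is at most $64\omega_0$.

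For $\eta<1$, the bound $w\ge1/\eta$ gives $z\le\eta\psi(z)$, and $\psi(z)\le\log(1/u)$. So $\log(M/m)\le\eta(8+2\log(1/u))$, and
$$b\le\min\{2,\ 9\eta\log(e/u)\}\le9\eta\sqrt{\Lambda(u)} .$$
The term is then at most $C\eta\Lambda(u)\omega_0$. Inserting both costs in Lemma 4 proves the theorem. ∎

## D Proofs for Section 6

*Proof of Theorem 6.* The upper bound is Theorem 5 with $u=d/n$.

For the lower bound, take the chain of Lemma 12 with $u=d/n$ and $d$ questions. The $2^d$ choices of $(a^\circ_j)_j$ change only the reward. Let $\Pi$ consist of their optimal policies, and draw $(a_j^\circ)_j$ uniformly.

Let $U$ be the fraction of questions that are never answered in the data. Given the data, the rewarded action is known at each answered question and uniform at each of the others. The transitions are known and $J$ is affine in the reward. So the posterior mean of $J(\hat\pi)$ is the objective of $\hat\pi$ for the posterior mean reward, and it is at most the optimal objective for that reward.

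Under the posterior mean reward, an answered question has value $v^\circ$ and an unanswered one has value $\eta/2$. Their average is $v^\circ-U\Delta$. By Lemma 1,
$$\eta\,\mathbb E[\mathrm{SubOpt}(\hat\pi)\mid\text{data}]\ \ge\ \Psi^k(v^\circ)-\Psi^k(v^\circ-U\Delta)\ \ge\ p_*U\Delta . \tag{9}$$
The second step holds because $\Psi^k$ is convex with slope $p_*$ at $x$, and $v^\circ-U\Delta\ge\eta/2\ge x$. Finally,
$$\mathbb EU=(1-p_{\rm ref}/d)^n\ge(1-1/n)^n\ge1/4 .$$
The Bayes loss is therefore at least $e^{-4}\kappa\,\omega(d/n)/40$. The statement for $\beta\le1$ follows from Lemma 2(ii), since $\kappa=\Lambda=1$ there. ∎

*Proof of Theorem 7.* We bound the loss in $J$ and multiply by $H$ at the end, noting that $H\kappa=\min\{H,H^2/\beta\}$.

(a) Let $\iota=\log(3n(1+\eta))$ and $n_0=\lceil n(1+\eta)\rceil$. Let $\Pi$ consist of the stationary policies $\pi\propto\pi_{\rm ref}e^{\tilde q}$, where $\tilde q$ takes values in the grid of spacing $\eta/n_0$ on $[0,\eta]$. Then $\log|\Pi|\le K\iota$, and every member satisfies $|\log(\pi/\pi_{\rm ref})|\le\eta$.

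Let $\pi$ be the member whose $\tilde q$ is nearest to $q$. An exponential tilt of oscillation $a$ has KL divergence at most $a^2/8$. So $\mathrm{KL}(\pi\|\pi^*)\le\eta^2/(2n_0^2)$ at every state. Episodes have mean length $H$, and hence
$$(1+\eta)\,\mathrm{SubOpt}(\pi)\le(1+\eta)H\eta/(2n_0^2)\le\kappa H/n .$$

Put $n'=\lfloor n/(2H)\rfloor\ge n/(4H)$ and $u=K\iota/n'$. If $u>1$, returning $\pi_{\rm ref}$ proves the bound. Otherwise run the stopped estimator for $\mathcal E^\gamma$ on the first $n'$ episodes, and return $\pi_{\rm ref}$ if fewer are complete. The number of complete episodes is $\mathrm{Bin}(n,1/H)$, so the latter event has probability at most $e^{-n/(8H)}\le8H/n$.

Losses are nonnegative. The expected loss is thus at most $8\kappa H/n$ plus that of the estimator run on the first $n'$ episodes of the infinite stream, which are independent. Theorem 5, Lemma 2(ii) and $\Lambda(u)\le\iota^2$ bound the total by $C\kappa\iota^3(KH/n)^{1/\theta_\gamma}$.

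(b) Put $d=\lfloor K/4\rfloor$ and $u=d/(2+2n/H)$, so that $\max\{1/n,\ KH/(32n)\}\le u<1$. Take the chain of Lemma 12 for $\mathcal E^\gamma$ and realize it as an MDP, with two absorbing states that pay $0$ and $1$ per step.

- The action *go* pays $1$ and moves to the next chain state, or from the last one to a uniform question.
- The action *quit* and the wrong answers pay $0$ and move to the first absorbing state.
- The right answers pay $1$ and move to the second absorbing state.

Stopping with probability $1-\gamma$ and recording the last reward gives the same objective as the chain. The MDP has $2k+2d+2\le4+2H\log n+K/2\le K$ pairs, and we pad it with unreachable states.

On average at most $1+n/H$ episodes start within the stream. So a given question is answered with probability at most $(1+n/H)p_{\rm ref}/d\le1/2$. The likelihood of the data does not involve the rewarded actions of unanswered questions. Thus (9) applies with $\mathbb EU\ge1/2$, and it gives a loss of at least $c\kappa u^{1/\theta_\gamma}$. ∎

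**Remark 14 (an efficient estimator with the optimal exponent).** Let $\mu^*$ and $\mu_{\rm ref}$ be the laws of the last pair of an episode under $\pi^*$ and $\pi_{\rm ref}$. Theorem 4(b) of Liu (2026b) treats subsampled pessimistic soft value iteration with $n\ge68H$. With high probability, its loss is at most
$$\widetilde O\Big(\frac{H^4}{\beta n}\sum_{E}\frac{\mu^*}{\mu_{\rm ref}}\Big)+4H^2\mu^*(E^c)$$
for every set $E$ of pairs on which $n\mu_{\rm ref}\ge17408H\iota$, where $\iota$ is that paper's logarithmic factor.

Put $u=KH/n\le1$ and $M=u^{1/\theta_\gamma-1}$. By (5), $\mathbb P^*(L^*>M)\le CM^{-\lambda_\gamma}=Cu^{1/\theta_\gamma}$. The set $A=\{\mu^*>2M\mu_{\rm ref}\}$ satisfies
$$\mu^*(A)\le M\mu_{\rm ref}(A)+\mathbb P^*(L^*>M)\le\tfrac12\mu^*(A)+Cu^{1/\theta_\gamma}.$$
The pairs that fail the count condition have $\mu_{\rm ref}$-mass $\widetilde O(u)$, and so $\mu^*$-mass $\widetilde O(u^{1/\theta_\gamma})$ by Theorem 3. Take $E$ to be all pairs outside these two sets. The sum over $E$ is at most $2KM$, so the loss is $\widetilde O\big((H^2+H^3/\beta)(KH/n)^{1/\theta_\gamma}\big)$.

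## E Proofs for Section 7

*Proof of Theorem 8.* Put $\varepsilon=r-\hat r-\chi$, so $|\varepsilon|\le2$. Let $\hat{\mathbb P}$ and $\hat L$ be the law and likelihood ratio of $\hat\pi$. We apply Lemma 1 for both rewards and add, as in Liu (2026b). Since the law of $h_1$ does not depend on the policy, this gives
$$\mathcal D:=\mathrm{KL}(\hat{\mathbb P}\|\mathbb P^*)+\mathrm{KL}(\mathbb P^*\|\hat{\mathbb P})=\eta\,\mathbb E_{\rm ref}\big[(L^*-\hat L)(r-\hat r)\big]=\eta\,\mathbb E_{\rm ref}\big[(L^*-\hat L)\,\varepsilon\big].$$
We have $\mathrm{SubOpt}(\hat\pi)\le\mathcal D/\eta\le2$. By (6), $\mathbb E_{\rm ref}(\sqrt{L^*}-\sqrt{\hat L})^2\le\mathcal D/2$. Theorem 3 applies to both $\pi^*$ and $\hat\pi$.

*Case $\eta\le1$.* The Cauchy–Schwarz inequality gives
$$\mathcal D\le\eta\sqrt{\mathcal D/2}\,\sqrt{2\,\mathbb E^*\varepsilon^2+2\,\hat{\mathbb E}\varepsilon^2}.$$
Theorem 3(a) with $X=\varepsilon^2/4$ then gives $\mathcal D\le32\eta^2\omega(e^{4\eta}u)$.

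*Case $\eta>1$.* We may assume $e^{5\eta}u<1$. Let $z$ solve (4) at $e^{5\eta}u$, and put $\omega_0=\omega(e^{5\eta}u)$ and $M=e^{z+4\eta}$. Where both ratios are at most $M$, we have $|L^*-\hat L|\le2\sqrt M\,|\sqrt{L^*}-\sqrt{\hat L}|$. Elsewhere,
$$|L^*-\hat L|\le L^*\mathbf 1\{L^*>M\}+\hat L\,\mathbf 1\{\hat L>M\}.$$
By the Cauchy–Schwarz inequality and (5),
$$\mathcal D\le\eta\sqrt{2Mu\mathcal D}+4e\eta\omega_0\le\mathcal D/2+\eta^2Mu+4e\eta\omega_0 .$$
Since $Mu=e^{-\eta}\omega_0$, we get $\mathcal D/\eta\le(2\eta e^{-\eta}+8e)\,\omega_0\le32\omega_0$.

*Tightness.* Take the chain of Lemma 12. Let $\hat r$ equal $1/2$ after either answer and equal $r$ elsewhere. Its squared error is $p_{\rm ref}/4\le u$. The policy $\hat\pi$ answers uniformly, so $\eta J(\hat\pi)=\Psi^k(\eta/2)$. As in (9), its loss is at least $p_*\Delta/\eta\ge c\kappa\omega(u)$. ∎

**Least squares.** Let $\hat r$ minimize the empirical squared error over $2^d$ functions with values in $[0,1]$, one of which is $r$. For a candidate $r'$, the variable $Y=(r-R)^2-(r'-R)^2$ satisfies $|Y|\le1$ and $\mathbb EY^2\le-4\,\mathbb EY=4\,\mathbb E_{\rm ref}(r-r')^2$. The argument of Lemma 4 with $\nu=1/8$ shows that $V=\mathbb E_{\rm ref}(r-\hat r)^2$ has mean at most $16d/n$. By Lemma 2(i),
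$$\omega(e^{5\eta}V)\le(1+nV/d)\,\omega(e^{5\eta}d/n).$$
Theorem 8 therefore bounds the expected loss by $C\kappa\,\omega(e^{5\eta}d/n)$, which is at most $C\kappa(d/n)^{1/\theta}$ on $\mathcal E_\infty$.

*Proof of Proposition 9.* The first observation is $1$ or $2$ with probability $1/(4n)$ each. Otherwise it is $0$, and the episode ends with reward $0$ after one forced action. In branches $1$ and $2$ the actions are $\{0,1\}$, the reference is uniform, the episode lasts at most $T$ turns, and the reward equals the last action. In environment $j$, branch $j$ ends with probability $1/2$ after each turn before $T$, and the other branch lasts exactly $T$ turns.

Continuation values do not depend on the action. So before turn $T$ the optimum of environment $j$ plays action $1$ with probability $p=1/(1+e^{-\eta/2})$ in branch $j$, and plays uniformly in the other branch. By Lemma 1, its loss in the other environment is at least
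$$\frac{T-1}{4n\eta}\,\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1/2)\big).$$
With probability at least $1/2$ all $n$ episodes start with observation $0$, and the data are then identical in the two environments. In one of them, the estimator thus returns the wrong policy with probability at least $1/4$. Taking $T$ large makes its expected loss exceed $B$. ∎
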